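# BREAKDOWN OF AFFINE EQUIVARIANT M ESTIMATES BASED ON CONVEX U FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We prove that, in two or more dimensions, an affine equivariant location functional which minimizes a finite, nonconstant U functional of any order, with a kernel convex in the parameter, has breakdown point zero at every distribution with a density. Convex kernels can nevertheless give halfspace depth arbitrarily close to the maximum. This is possible for all distributions if affine equivariance is weakened to orthogonal equivariance, and for all large samples in general position if the kernel need not be integrable.

**Key Words and Phrases:** M estimates, U statistics, convexity, affine equivariance, breakdown point, Oja median, halfspace depth, Theil's estimate.

**AMS Subject classification:** Primary 62F35; Secondary 62G35, 62H12, 62J05, 52A41.

## 1. Introduction.

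Let $X_1,\dots,X_n$ be independent observations from $F$, and let $q(\theta,x_1,\dots,x_m)$ be convex in $\theta\in\mathbb R^d$. An $M_m$ estimate minimizes the U statistic with kernel $q$, and the corresponding functional minimizes its expectation. Convexity yields consistency, asymptotic normality and Bahadur representations under weak further conditions. This theory is due to Haberman (1989) and Niemiro (1992) for $m=1$, and to Bose (1996) for general $m$.

Two of Bose's examples have complementary defects. The $L^1$ median has a bounded gradient and breakdown point $1/2$ (Lopuhaä and Rousseeuw (1991)), but is not affine equivariant. The median of Oja (1983) is affine equivariant, but has an unbounded gradient, and in the plane its finite sample breakdown point is $2/(n+2)$ (Niinimaa, Oja and Tableman (1990)). Dürre and Paindaveine (2022) embedded both in a family of convex $M_m$ estimates; see also Godichon-Baggioni and Sallé (2026). Meanwhile, the three medians which Bose leaves outside his framework, those of Tukey (1975), Liu (1990) and Rousseeuw (1985), are all both affine equivariant and robust.

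*Can a convex $M_m$ estimate have both properties?* There seems to be plenty of room. Since $m$ is arbitrary, the kernel may compute a robust location estimate from its arguments, standardize by a robust scatter estimate, and downweight suspicious subsamples.

We show that for $d\ge2$ the answer is no. If the criterion is nonconstant at a distribution with a density, and finite at mixtures of its affine images, then affine equivariance forces the breakdown point of the functional there to be zero. The kernel itself need not be equivariant, smooth, or continuous in the observations. The result also applies to regression.

Two constructions show that the hypotheses are needed. One is a Lipschitz, orthogonally invariant kernel whose minimizers have nearly maximal halfspace depth for every distribution. The other is an affine invariant but nonintegrable kernel which does the same for every large sample in general position.

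The closest earlier result that we know is that of Niinimaa, Oja and Tableman, which concerns a single kernel. Bounds from equivariance alone (Davies and Gather (2005)), and the bound of Maronna (1976) for simultaneous M estimates of location and scatter, are positive. We borrow the device of flattening data onto a subspace, familiar from the argument that an everywhere continuous affine equivariant estimate is the mean (see Rousseeuw (1994)). No such continuity is available here. Its place is taken by the fact that a U functional is a polynomial in $F$.

The results are stated and illustrated in Section 2. They are proved in Section 3, which ends with three lemmas.

## 2. Main results and examples.

Suppose that the group of invertible affine maps $a\theta=A\theta+b$ of $\mathbb R^d$ also acts measurably on the sample space $M$. In the *location problem*, $M=\mathbb R^d$ with the usual action. Write $aF$ for the image of a distribution $F$. Fix a distribution $F_0$, and let $\mathcal F$ consist of all distributions $F$ such that
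$$c\,a_0F_0\le F\le C(a_1F_0+\dots+a_kF_0)$$
for some $c,C>0$ and some $a_0,\dots,a_k$. This class is convex and affine invariant.

A *kernel* is a real function $q(\theta,z)$ on $\mathbb R^d\times M^m$ which is measurable and symmetric in $z$. Put
$$Q_F(\theta)=\int[q(\theta,z)-q(0,z)]\,dF^m(z),\qquad Q_n(\theta)=\binom nm^{-1}\sum_{i_1<\dots<i_m}q(\theta,X_{i_1},\dots,X_{i_m}).$$
We use the following conditions.

(I) For each $z$, the function $q(\cdot,z)$ is convex.

(II) $Q_F(\theta)$ exists and is finite for all $\theta$ and all $F\in\mathcal F$.

(III) For $F\in\mathcal F$, $T(F)$ is a nonempty set of minimizers of $Q_F$, and $T(aF)=aT(F)$ for all $a$.

(IV) $Q_{F_0}$ is not constant.

Thus $T(F)$ may be the set of all minimizers or a selection from it. Condition (IV) excludes kernels such as $q=0$. The *breakdown point* $\varepsilon^*(T,F_0)$ is the infimum of those $\varepsilon\in(0,1)$ for which
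$$\sup\{|\theta|:\ \theta\in T(F),\ F\in\mathcal F,\ F\ge(1-\varepsilon)F_0\}\tag{2.1}$$
is infinite, and is 1 if there are none. Allowing contamination outside $\mathcal F$ can only decrease it.

Let $F_0^b$ be the image of $F_0$ under translation by $b$, and define
$$\tau_b=\sup_S|F_0(S)-F_0^b(S)|,\qquad \tau=\inf_{b\ne0}\tau_b .$$

**THEOREM 1.** *Let $d\ge2$ and $m\ge1$, and suppose that (I)–(IV) hold. Then*
$$\varepsilon^*(T,F_0)\le\tau/(1+\tau).$$
*In particular, in the location problem, $\varepsilon^*(T,F_0)=0$ if $F_0$ has a density.*

The next two results concern the location problem. The halfspace depth $D(\theta,F)$ is the infimum of $F(H)$ over closed halfspaces $H$ containing $\theta$. Its maximum $D^*(F)$ is attained and is at least $1/(d+1)$, and the regions $\{D\ge\alpha\}$, $\alpha>0$, are compact and convex (Donoho and Gasko (1992), Rousseeuw and Ruts (1999)). Put
$$\Delta(\theta,F)=D^*(F)-D(\theta,F).$$

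Let $F_n$ be the empirical distribution of the sample, and $F_x$ that of a tuple $x$. Given $0<\eta<1/(d+1)$, set
$$J=2d,\qquad \beta=\frac{\eta}{4J+2},\qquad K_j(x)=\{\theta:\Delta(\theta,F_x)\le4j\beta\},\quad 1\le j\le J.$$
These sets are nonempty, compact and convex. Hence
$$q(\theta,x)=\sum_{j=1}^J\operatorname{dist}(\theta,K_j(x))\tag{2.2}$$
is convex and $2d$-Lipschitz in $\theta$. It is measurable, being semialgebraic. Its set of minimizers is equivariant under translations, orthogonal maps and changes of scale.

**THEOREM 2.** *Let $d\ge2$, $0<\eta<1/(d+1)$ and $m\ge C_0d^3/\eta^2$, where $C_0$ is an absolute constant. For the kernel (2.2) and every distribution $F$ on $\mathbb R^d$, the function $Q_F$ has a minimizer, and every minimizer satisfies $\Delta(\theta,F)\le\eta$. The same holds for $Q_n$ and $F_n$, for every sample of size $n>2dm^2$.*

Points are in *general position* if no $d+1$ of them lie on a hyperplane.

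**THEOREM 3.** *Let $d\ge2$ and $0<\eta<1/(d+1)$. There are $m$, $n_0$ and a kernel, satisfying (I) and $q(a\theta,az)=q(\theta,z)$ for all $a$, with the following property. If $n\ge n_0$ and the sample contains at least $n/2$ points in general position, then $Q_n$ has a minimizer, and every minimizer satisfies $\Delta(\theta,F_n)\le\eta$.*

**EXAMPLE 1** (Oja's median and bounded gradients). In the location problem, (II) is a mild condition. For normal $F_0$ it holds whenever $q(\theta,z)$ grows polynomially in $z$. If $F_0$ has a bounded density with compact support, local integrability in $z$ suffices. Theorem 1 therefore covers Oja's median, its $p$th order versions, and every equivariant convex modification of them satisfying these conditions and (IV).

Now let $q$ be any convex kernel with gradient bounded by $L$. Suppose that $F_0$ has a density and that the minimizers of $Q_{F_0}$ form a nonempty bounded set. Then $Q_{F_0}(\theta)\ge c|\theta|-C$ with $c>0$, and $F\ge(1-\varepsilon)F_0$ implies
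$$Q_F(\theta)\ge(1-\varepsilon)^m(c|\theta|-C)-\{1-(1-\varepsilon)^m\}L|\theta| .$$
So the minimizers stay bounded for small $\varepsilon$. For $d\ge2$, Theorem 1 shows that no selection of them is affine equivariant. Thus the bounded gradient case of Bose's representation theorem contains no affine equivariant multivariate location functional at such an $F_0$.

**EXAMPLE 2** (The medians of Tukey, Liu and Rousseeuw). Let $d\ge2$ and let $F_0$ have a density. Regarded as set valued functionals on $\mathcal F$, these three are affine equivariant and have positive breakdown points. By Theorem 1, none of them minimizes a criterion satisfying (I), (II) and (IV), whatever the order $m$.

Theorem 2 shows that Tukey's median can nevertheless be approximated in depth, uniformly in $F$. For any $F\ge(1-\varepsilon)F_0$, the minimizers for (2.2) satisfy
$$D(\theta,F_0)\ge D^*(F_0)-(\varepsilon+\eta)/(1-\varepsilon).$$
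This bound on the bias is affine invariant, although the functional is not affine equivariant. At a centrally symmetric $F_0$ it gives a breakdown point of at least $(1-2\eta)/3$, against $1/3$ for Tukey's median (see Chen and Tyler (2002)). Since the gradient is bounded, Bose's strong consistency theorem and exponential bound apply whenever the minimizer is unique. The kernel is a set valued relative of the geometric median of subsample estimates, studied by Minsker (2015).

**EXAMPLE 3** (Theil's estimate). Let $M=\mathbb R^d\times\mathbb R$, and let $\theta$ be the vector of slopes in the regression of $y$ on $x$. The map $\theta\mapsto A\theta+b$ acts by
$$(x,y)\mapsto(\tilde x,\ y+b'\tilde x),\qquad \tilde x=(A')^{-1}x .$$
Then (III) expresses the usual regression and affine equivariance. If $y$ has a conditional density given $x$, dominated convergence gives $\tau=0$.

For $d=1$, Theil's median of pairwise slopes is an equivariant convex $M_2$ estimate with positive breakdown point. Theorem 1 shows that with two or more regressors, every functional satisfying (I)–(IV) has breakdown point zero at such an $F_0$.

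**EXAMPLE 4** (Ties and finite samples). If $F_0$ is uniform on $\{1,\dots,k\}^d$, $d\ge 2$, then every kernel satisfies (II), and $\tau\le1/k$. Hence (I), (III) and (IV) alone give $\varepsilon^*\le1/(k+1)$.

Samples in general position behave differently. Use the kernel of Theorem 3, take $n\ge n_0$, and replace fewer than $n\{1/(d+1)-\eta\}$ of the points arbitrarily. Every minimizer then stays in the convex hull of the remaining points. So an affine equivariant convex $M_m$ estimate can have a *finite sample* breakdown point bounded away from zero.

This kernel must violate (II) for every $F_0$ with a density. Otherwise, by the strong law for U statistics and the uniform consistency of depth, each $Q_F$ would have minimizers with $\Delta(\theta,F)\le\eta$. These would form a functional contradicting Theorem 1.

The proof of Theorem 3 uses a coordinate system chosen from the data, an idea of Chakraborty and Chaudhuri (1996). Here the choice has to be made by the weights of a U statistic of fixed order. Neither construction is offered as a practical procedure. Note also that Theorem 1 does not concern estimates which fit a scatter matrix to the whole sample, such as that of Hettmansperger and Randles (2002).

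## 3. Proofs.

We use two facts on finite convex functions (Rockafellar (1970), Sections 8 and 10). A locally uniformly bounded sequence has a locally uniformly convergent subsequence. A function which is bounded above on a line is constant on every parallel line.

We also use the following results of John (1948). Every seminorm $N$ on $\mathbb R^d$ satisfies $N(v)^2\le v'Hv\le dN(v)^2$ for some nonnegative definite $H$. A finite set which affinely spans $\mathbb R^d$ lies in a unique ellipsoid of least volume. This is also the least ellipsoid of some subset of at most $d(d+3)/2$ points. When shrunk by the factor $d$ about its centre, it lies in the convex hull of the set.

**PROOF OF THEOREM 1.** The plan is to combine affine images of the kernel with contamination of very small mass so that, on some plane, the criterion is in the limit a sum $\Phi(x)+\Psi(y)$. Robustness then forces the minimizer to follow the data along each of $m+1$ parallel diagonal lines. This is too many for a polynomial of degree $m$. In this proof $n$ is an auxiliary index, not a sample size.

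Suppose the theorem is false. Then there are $\varepsilon\in(0,1)$ and $b\neq0$ such that
$$\omega=(1-\varepsilon)(1+\tau_b)<1$$
and (2.1) has a finite value $r_0$. Let $B=\{|\theta|\le r_0\}$. By equivariance,
$$F\in\mathcal F,\quad F\ge(1-\varepsilon)aF_0\quad\Longrightarrow\quad T(F)\subset aB.\tag{3.1}$$

Put $q^a(\theta,z)=q(a\theta,az)$. Its criterion at $F$ is $Q_{aF}(a\theta)-Q_{aF}(a0)$. Hence *every point of $T(F)$ minimizes the criterion of every finite positive combination of the kernels $q^a$.*

By (IV), after replacing $q$ by $q^a$ for a suitable translation $a$, there is $F_*\in\mathcal F$ such that $0$ does not minimize $Q_{F_*}$. Let $\Gamma$ be the group of signed permutation matrices, and put $q_0=\sum_{\gamma\in\Gamma}q^\gamma$. This kernel is $\Gamma$-invariant. Since its summands have a common minimizer, $0$ does not minimize its criterion at $F_*$.

*Step 1. Test distributions.* Choose $\delta>0$ with $\delta(1+r_0/|b|)<1/2$, and an integer $h_0$ with $h_0\delta\ge m+3$. Let $e_1,\dots,e_d$ be the standard basis. Choose invertible matrices $S_n$ such that
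$$S_nb=\delta(e_1+e_2),\qquad S_n\to\delta(e_1+e_2)b'/|b|^2 .$$
Define
$$a_{jhn}\theta=je_2+S_n(\theta+hb),\qquad 0\le j\le m,\quad |h|\le h_0,$$
where $j$ and $h$ are integers. The measure $\mu=(F_0\vee F_0^b)/(1+\tau_b)$ belongs to $\mathcal F$, and
$$a_{j,h-1,n}\,\mu\ \ge\ \frac{a_{jhn}F_0}{1+\tau_b},\qquad a_{jhn}\,\mu\ \ge\ \frac{a_{jhn}F_0}{1+\tau_b}.\tag{3.2}$$

Enumerate $\mathbb Q^d$. Let $\mathcal T_n$ consist of the distributions $a_{jhn}\mu$, together with the images of $F_0$ under $\theta\mapsto\xi+\theta/n$ for the first $n$ points $\xi\in\mathbb Q^d$.

By compactness there is a finite set $\mathcal L_n$ of invertible matrices with the following property. For each $L^0$ with singular values in $[e^{-n/2},1]$, some $L\in\mathcal L_n$ satisfies $\|(L^0)^{-1}L-I\|\le1/n$.

Let $G=\operatorname{diag}(e^n,1,\dots,1)$, and define finite subsets of $\mathcal F$ by
$$\mathcal A=\Gamma(\mathcal L_n\mathcal T_n\cup\{F_*\}),\qquad \mathcal B=G^{-1}\Gamma(G\mathcal A\cup\{F_*\}).$$
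Then $\mathcal A\subset\mathcal B$. Both $\mathcal A$ and $G\mathcal B$ are $\Gamma$-invariant and contain $F_*$. Finally put $q_1=\Lambda q_0^G$, where $\Lambda=\Lambda_n>0$ will be chosen below.

*Step 2. Choice of coordinates.* A *term* is a convex function
$$f(\theta)=\int[q_\kappa(\theta,z)-q_\kappa(0,z)]\,d(\nu_1\times\dots\times\nu_m)(z),$$
labelled by $\kappa\in\{0,1\}$ and $\nu_1,\dots,\nu_m\in\mathcal B$. It is finite by (II) and the convexity of $\mathcal F$, and it vanishes at $0$. Its *degree* is
$$\deg f=\kappa+\#\{i:\nu_i\notin\mathcal A\}\le m+1 .$$

For $0<t\le1$, put $w(\nu)=1$ if $\nu\in\mathcal A$, and $w(\nu)=t$ otherwise. Take any finite list $(\nu_i)$ from $\mathcal B$, with repetitions allowed, and positive numbers $p_i$. Let $F$ be proportional to $\sum p_iw(\nu_i)\nu_i$. Expanding the criterion of $q_0+tq_1$, we find that every point of $T(F)$ minimizes
$$\sum_{\kappa}\sum_{i_1,\dots,i_m}p_{i_1}\cdots p_{i_m}\,t^{\deg f}f(\theta),\tag{3.3}$$
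where $f$ is the term labelled by $\kappa,\nu_{i_1},\dots,\nu_{i_m}$.

Define seminorms
$$N_k(v)=\max\{|g'v|:\ g\in\partial f(0),\ \deg f=k\},\qquad 0\le k\le m+1,$$
an empty maximum being zero. Choose $H_k$ with $N_k(v)^2\le v'H_kv\le dN_k(v)^2$.

The seminorm $N_0$ is $\Gamma$-invariant, and it is nonzero because $F_*\in\mathcal A$. Every $\Gamma$-invariant seminorm satisfies $N(e_1)|v|_\infty\le N(v)\le N(e_1)|v|_1$. Hence $H_0$ is positive definite, with condition number at most $d^3$.

Likewise, the maximum of $|g'v|$ over the subgradients at $0$ of the terms with $\kappa=1$ equals $\Lambda N^*(Gv)$, where $N^*$ is a $\Gamma$-invariant norm not depending on $\Lambda$. Choose $\Lambda$ so large that $\max_kN_k(v)=\Lambda N^*(Gv)$ for all $v$. Comparing $v=e_1$ with $v=e_2$, we see that $\sum_kH_k$ has condition number at least $e^{2n}/\{d(m+2)\}$.

Apply Lemma 1 below, and approximate its matrices $L_n^0$ by $L_n\in\mathcal L_n$. Along a subsequence we obtain $t_n\to0$ and $s_n>0$ such that
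$$s_n^{-2}t_n^{2k}L_n'H_kL_n\to\Pi_k,\qquad 0\le k\le m+1.\tag{3.4}$$
Here the $\Pi_k$ are orthogonal projections with mutually orthogonal ranges and sum $I$. Moreover $\Pi_{k_1}e_1=e_1$ and $\Pi_{k_2}e_2=e_2$ for some $k_1\ne k_2$.

For a term $f$ of degree $k$ at stage $n$, write
$$\hat f(\theta)=s_n^{-1}t_n^kf(L_n\theta).$$

*Step 3. Separation of variables.* We claim that if $f_n$ is any sequence of terms of degree $k$, then a subsequence of $\hat f_n$ converges locally uniformly to a convex function $f_\infty$ satisfying
$$f_\infty(\theta)=f_\infty(\Pi_k\theta).\tag{3.5}$$

Fix $\xi\in\mathbb Q^d$ and $\lambda>0$. For large $n$ we have $t=\lambda t_n\le1$, and the image $\nu_0$ of $F_0$ under $\theta\mapsto L_n(\xi+\theta/n)$ belongs to $\mathcal A$. Let $\nu_1,\dots,\nu_m$ be the distributions labelling $f_n$. Apply (3.3) to the list $\nu_0,\dots,\nu_m$, with $p_0=1$ and $p_1=\dots=p_m=\varepsilon/m$.

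Here $F\ge(1-\varepsilon)\nu_0$. So by (3.1), the function (3.3) has a minimizer $L_n\xi_n$ with $|\xi_n-\xi|\le r_0/n$. Its value there is at most its value at $0$, which is zero. The products $p_{i_1}\cdots p_{i_m}$ in (3.3) add up to $2(1+\varepsilon)^m$, and every term satisfies
$$t^{\deg f}f(v)\ge-\max_lt^lN_l(v).$$
Consequently, with $C=2(1+\varepsilon)^m(m/\varepsilon)^m$,
$$t^kf_n(L_n\xi_n)\le C\max_lt^lN_l(L_n\xi_n).$$
By (3.4), this gives
$$\limsup_n\hat f_n(\xi_n)\le C\max_l\lambda^{l-k}|\Pi_l\xi|.\tag{3.6}$$

Take $\lambda=1$, and let $\xi$ run through the vertices of large rational simplices. Convexity shows that the $\hat f_n$ are uniformly bounded above on compact sets. Since $\hat f_n(0)=0$, they are also uniformly bounded below there. So a subsequence converges to some $f_\infty$.

By (3.6) and continuity, $f_\infty(\xi)\le C\max_l\lambda^{l-k}|\Pi_l\xi|$ for all $\xi\in\mathbb R^d$ and all $\lambda>0$. Let $\xi$ lie in the range of $\Pi_l$, where $l\ne k$. Sending $\lambda$ to $0$ or to $\infty$ gives $f_\infty(\xi)\le0$. Thus $f_\infty$ is constant in these directions, which proves (3.5).

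Some of these limits are nontrivial. For $i=1,2$, choose at each stage a term of degree $k_i$ and a subgradient at $0$ which attain $N_{k_i}(L_ne_i)$. Call these two terms the *anchors*. The corresponding subgradients of $\hat f_n$ are bounded. By (3.4), any limit $f_\infty$ of the $i$th anchor therefore has a subgradient $g$ at $0$ with $|g'e_i|\ge d^{-1/2}$. Hence
$$x\mapsto f_\infty(xe_i)\ \text{ is not constant on }[-1,1].\tag{3.7}$$

*Step 4. Reduction to a plane.* Form the list consisting of all the $L_na_{jhn}\mu$, which lie in $\mathcal A$, followed by the $2m$ distributions labelling the anchors. Its length does not depend on $n$. Let $p$ be the vector of positive weights, and let $p_{jh}$ be the weight of $L_na_{jhn}\mu$.

Pass to a subsequence along which each entry of the list is either always or never in $\mathcal A$, and all normalized terms formed from the list converge. In (3.3) take $t=t_n$, replace $\theta$ by $L_n\theta$, and divide by $s_n$. For each $p$ the result converges locally uniformly. By (3.5), the limit at $xe_1+ye_2$ is $\Phi(x;p)+\Psi(y;p)$, where
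$$\Phi(x;p)=\sum_\alpha p^\alpha\phi_\alpha(x),\qquad\Psi(y;p)=\sum_\alpha p^\alpha\psi_\alpha(y).$$
The sums run over monomials of degree $m$. The functions $\phi_\alpha$ and $\psi_\alpha$ are convex, and come from the terms of degrees $k_1$ and $k_2$ respectively.

The two terms belonging to a given monomial, with $\kappa=0$ and $\kappa=1$, have different degrees. So each $\phi_\alpha$ or $\psi_\alpha$ is either zero or a positive multiple of the restriction of a single limit. By (3.7),

(a) some $\phi_\alpha$ and some $\psi_\alpha$ are nonconstant on $[-1,1]$.

For $-h_0<h\le h_0$, let $U_{jh}$ be the set of positive $p$ for which $p_{j,h-1}+p_{jh}$ exceeds $\omega$ times the sum of all the weights. These sets are open and convex, and consecutive ones intersect. Hence $U_j=\bigcup_hU_{jh}$ is open and connected.

If $p\in U_{jh}$, then (3.2) gives $F\ge(1-\varepsilon)L_na_{jhn}F_0$. By (3.1), the normalized criterion has a minimizer in $a_{jhn}B$. Any limit point of these minimizers minimizes the limit criterion, and has the form
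$$xe_1+(x+j)e_2,\qquad |x-h\delta|\le\delta r_0/|b| .$$
By the choice of $\delta$ and $h_0$, we conclude the following for $0\le j\le m$.

(b) For every $p\in U_j$ there is an $x$ such that $x$ minimizes $\Phi(\cdot\,;p)$ and $x+j$ minimizes $\Psi(\cdot\,;p)$.

(c) Given an open interval of length 1 in $[-m-2,m+2]$, there is a nonempty open subset of $U_j$ on which this $x$ can be taken in that interval.

*Step 5. Counting factors.* Choose $x_0\in(0,1)$ such that all the $\phi_\alpha$ are differentiable at $x_0$, and all the $\psi_\alpha$ at $x_0,x_0+1,\dots,x_0+m$. Only countably many values are excluded. Define polynomials of degree at most $m$ by
$$P(p)=\sum_\alpha p^\alpha\phi_\alpha'(x_0),\qquad R_j(p)=\sum_\alpha p^\alpha\psi_\alpha'(x_0+j).$$

None of them is identically zero. Indeed, if $P\equiv0$, then $x_0$ minimizes every $\phi_\alpha$. Every minimizer of $\Phi(\cdot\,;p)$, for any positive $p$, then minimizes every $\phi_\alpha$. By (c) there are such minimizers below $-1$ and above $1$, contradicting (a). The same argument, using (c) for $U_0$, applies to each $R_j$.

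By (b) and the monotonicity of derivatives, $PR_j\ge0$ on $U_j$. By (c), $P\ge0$ on one nonempty open subset of $U_j$, and $P\le0$ on another. Since $P\not\equiv0$, it takes both signs on $U_j$. Lemma 2 below gives an irreducible polynomial $Z_j$ which divides both $P$ and $R_j$, and vanishes at some $p^{(j)}\in U_j$.

Since $P$ has degree at most $m$, two of $Z_0,\dots,Z_m$ are proportional, say $Z_i$ and $Z_j$ with $i<j$. Then $R_i(p^{(j)})=R_j(p^{(j)})=0$. So $\Psi(\cdot\,;p^{(j)})$ is constant on $[x_0+i,x_0+j]$.

All coordinates of $p^{(j)}$ are positive, so every $\psi_\alpha$ is affine on this interval. Therefore, for every $p$, the slope of $\Psi(\cdot\,;p)$ on the interval is $R_i(p)$. By (c) for $U_0$, there is a nonempty open set of $p$ for which $\Psi(\cdot\,;p)$ has a minimizer in $(x_0+i,x_0+i+1)$. Thus $R_i$ vanishes on an open set, a contradiction.

This proves the inequality. The last assertion follows from the continuity of translation in $L^1$. ∎

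**PROOF OF THEOREM 2.** By dominated convergence, $Q_F(\theta)/|\theta|\to J$ as $|\theta|\to\infty$. So minimizers exist, and the same is true for $Q_n$.

If $\Delta(\theta,F)>\eta$, Lemma 3 below gives a unit vector along which the one sided derivative of $Q_F$ at $\theta$ is at most $-1$. Hence $\theta$ is not a minimizer.

For $Q_n$, apply this to $F_n$. Drawing $m$ indices without replacement, instead of with replacement, changes their law by at most $m^2/(2n)$ in total variation. The derivative therefore changes by at most $Jm^2/n<1$, and remains negative. ∎

**PROOF OF THEOREM 3.** Let $r=d(d+3)/2+d+1$, $\ell=\lceil C_0d^3/\eta^2\rceil$ and $m=r+\ell$. For a tuple $y$ which affinely spans $\mathbb R^d$, let $\mathcal E(y)$ be its least ellipsoid. Let $\operatorname{dist}_y$ be the distance in the norm whose unit ball is the centred translate of $\mathcal E(y)$. Let $v(y)$ be the smallest positive volume of a simplex with vertices in $y$, and put
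$$\rho(y)=\operatorname{vol}\mathcal E(y)/v(y).$$
For an $r$-tuple $y$, called the *frame*, and an $\ell$-tuple $x$, consider
$$e^{\rho(y)}\sum_{j=1}^J\operatorname{dist}_y(\theta,K_j(x)),\tag{3.8}$$
taken to be zero if $y$ does not span. Let $q$ be the symmetrization of (3.8) in its $m$ observations. It is measurable, affine invariant and convex in $\theta$.

Take a sample $X$ as in the theorem, with $n$ large. Some frame spans, so $Q_n$ tends to infinity with $|\theta|$ and has a minimizer. By invariance we may assume that $\mathcal E(X)$ is the unit ball. Put $\rho_*=\rho(X)$.

Order the points in general position by a linear function which separates them. Consecutive groups of $d+1$ span disjoint nondegenerate simplices in the ball. Hence
$$\rho_*\ge\lfloor n/(2d+2)\rfloor.\tag{3.9}$$
Every spanning frame from the sample has $\rho(y)\le\rho_*$. Equality holds for a frame containing John's subset and the vertices of a smallest simplex.

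Fix a small $\delta_1>0$, and call a spanning frame *heavy* if $\rho(y)\ge(1-\delta_1)\rho_*$. For such a frame write $\mathcal E(y)=\{z:|Az+c|\le1\}$, with $A$ positive definite. Since $v(y)\ge v(X)$, we have $\det A\le(1-\delta_1)^{-1}$.

The ellipsoid $\{z:|(A+I)z+c|\le2\}$ also contains $y$, so $\det\{(A+I)/2\}\le\det A$. The eigenvalues $\lambda_i$ of $A$ therefore satisfy
$$\prod_i\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le(1-\delta_1)^{-1/2}.$$
Each factor is at least 1. So we can choose $\delta_1$, depending only on $d$, such that $|\lambda_i-1|\le\delta_0$ for all $i$, where $\delta_0$ is the constant of Lemma 3.

Suppose that $\Delta(\theta,F_n)>\eta$, and take the direction given by Lemma 3 for $F_n$. It serves for all heavy frames at once. Given the frame, the law of the other $\ell$ indices is within $m^2/(2n)$ in total variation of sampling with replacement. So for large $n$ and each heavy frame, the derivative of the sum in (3.8), averaged over those indices, is at most $-1/2$.

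For any other spanning frame, the semiaxes of $\mathcal E(y)$ are at most $d$, and their product is at least $1/\rho_*$. The sum in (3.8) is therefore Lipschitz with constant $Jd^{d-1}\rho_*$.

Adding over the ordered frames, we find that a positive multiple of the derivative of $Q_n$ is at most
$$-\tfrac12e^{\rho_*}+n^rJd^{d-1}\rho_*e^{(1-\delta_1)\rho_*}.$$
By (3.9) this is negative for $n\ge n_0(d,\eta)$. Hence $\theta$ is not a minimizer. ∎

**LEMMA 1.** *Fix $d\ge2$, $K\ge1$ and $C\ge1$. For each $n$, let $H_0,\dots,H_K$ be nonnegative definite $d\times d$ matrices. Suppose that $H_0$ is positive definite with condition number at most $C$, and that $\sum_kH_k$ has condition number at least $e^{2n}/C$. Then along a subsequence there are positive $t_n\to0$, $s_n>0$, and matrices $L_n^0$ with singular values in $[e^{-n/2},1]$, such that*
$$s_n^{-2}t_n^{2k}(L_n^0)'H_kL_n^0\to\Pi_k,\qquad 0\le k\le K.$$
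*The $\Pi_k$ are orthogonal projections with mutually orthogonal ranges and sum $I$, and $e_1$ and $e_2$ lie in the ranges of two different ones.*

**PROOF.** For $u\le0$ put
$$H(u)=\sum_ke^{2ku}H_k,\qquad A_k=e^{2ku}H(u)^{-1/2}H_kH(u)^{-1/2},\qquad W=\sum_kkA_k .$$
Then $\sum A_k=I$ and $0\le W\le KI$. Let $\sigma(u)$ be the difference between the extreme eigenvalues of $W$. Let $c(u)$ be the logarithm of the condition number of $H(u)$.

Since $dH/du=2H^{1/2}WH^{1/2}$, the derivative of $\log(v'Hv/w'Hw)$ is at most $2\sigma$ in absolute value, for all unit vectors $v,w$. Hence, for $u_1<u_2$,
$$|c(u_2)-c(u_1)|\le2\int_{u_1}^{u_2}\sigma\,du\le2K(u_2-u_1).\tag{3.10}$$
Direct differentiation gives
$$\frac{d}{du}\operatorname{tr}W=2\sum_kk^2\operatorname{tr}A_k-2\operatorname{tr}W^2=\sum_{k,l}(k-l)^2\operatorname{tr}(A_kA_l)=:V(u).$$
Thus $V\ge0$ and $\int_{-\infty}^0V\,du\le dK$.

We have $c(-\infty)\le\log C$ and $c(0)\ge2n-\log C$. For large $n$, let $u_n^*$ be the first point at which $c=n$. By (3.10), $u_n^*\to-\infty$ and $\int_{-\infty}^{u_n^*}\sigma\,du\ge n/3$. So there is $u_n\le u_n^*$ with
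$$V(u_n)<(4dK/n)\,\sigma(u_n).\tag{3.11}$$

From now on evaluate everything at $u_n$. Put $t_n=e^{u_n}$, and let $s_n^2$ be the smallest eigenvalue of $H$. Choose an orthogonal $O_n$ such that $e_1$ and $e_2$ are eigenvectors of $O_n'WO_n$ for its smallest and largest eigenvalues. Put $L_n^0=s_nH^{-1/2}O_n$. Its singular values are as required, because $c(u_n)\le n$.

The matrices in the statement are $O_n'A_kO_n$. Along a subsequence they converge to nonnegative definite matrices $\Pi_k$ with sum $I$. By (3.11), $\operatorname{tr}(\Pi_k\Pi_l)=0$, and hence $\Pi_k\Pi_l=0$, for $k\ne l$. So the $\Pi_k$ are orthogonal projections with orthogonal ranges.

Suppose that $\Pi_j=I$ for some $j$, and put $\zeta=\sum_{k\ne j}\operatorname{tr}A_k$. Eventually $A_j\ge I/2$, so that $V\ge\zeta$. On the other hand, $\sigma\le2\|W-jI\|\le2K\zeta$. This contradicts (3.11).

Therefore the smallest and largest eigenvalues of $\sum k\Pi_k$ are distinct. The vectors $e_1$ and $e_2$ belong to the corresponding eigenspaces, which are ranges of two different $\Pi_k$. ∎

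**LEMMA 2.** *Let $P$ and $R$ be nonzero real polynomials, and let $U$ be a connected open set. If $P$ takes both signs on $U$ and $PR\ge0$ on $U$, then $P$ and $R$ have a common irreducible factor which vanishes somewhere in $U$.*

**PROOF.** This is a form of the classical sign change criterion (see Bochnak, Coste and Roy (1998), Section 4.5). Some irreducible factor $Z$ of $P$, of odd multiplicity $k$, takes both signs on $U$, and so vanishes somewhere in $U$. Suppose that $Z$ does not divide $R$. Then $PR=Z^kS$, with $S$ and $Z$ coprime.

The common real zeros of two coprime polynomials form a finite union of submanifolds of codimension at least two. Removing them from $U$ leaves a connected open set $U'$. The relative closures of $\{Z>0\}$ and $\{Z<0\}$ are nonempty and cover $U'$, so they have a common point. There $Z=0$ and $S\ne0$. Hence $PR$ takes both signs near this point, a contradiction. ∎

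**LEMMA 3.** *Let $d\ge2$, $0<\eta<1/(d+1)$, $\ell\ge C_0d^3/\eta^2$ and $\delta_0=1/(20J^2)$. Let $x$ consist of $\ell$ independent observations from $F$, and suppose that $\Delta(\theta,F)>\eta$. Then there is a unit vector $v$ with the following property. If distances are measured in any norm satisfying*
$$(1-\delta_0)|\cdot|\le\|\cdot\|\le(1+\delta_0)|\cdot|,$$
*then the one sided derivative of $\sum_j\operatorname{dist}(\cdot,K_j(x))$ at $\theta$ in the direction $v$ has expectation at most $-1$.*

**PROOF.** Call $x$ *good* if $\sup_H|F_x(H)-F(H)|\le\beta$, where the supremum is over closed halfspaces. This supremum has expectation at most $C\sqrt{d/\ell}$, with $C$ absolute. It exceeds its expectation by $s$ with probability at most $e^{-2\ell s^2}$ (see Devroye and Lugosi (2001), Chapters 2–4). So for a suitable $C_0$, the probability $\pi$ that $x$ is not good is at most $1/(8J)$.

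For good $x$ we have $|\Delta(\cdot,F_x)-\Delta(\cdot,F)|\le2\beta$. It follows that $\theta\notin K_j(x)$ for every $j$. It also follows that
$$K_j(x)\subset K_k(\tilde x)\qquad\text{if } j<k \text{ and both } x,\tilde x \text{ are good}.$$

For good $x$, let $z_j(x)$ be the Euclidean projection of $\theta$ on $K_j(x)$, and put $u_j(x)=(\theta-z_j(x))/|\theta-z_j(x)|$. If $j<k$, then $z_j(x)\in K_k(\tilde x)$, so the projection inequality gives $u_k(\tilde x)'(\theta-z_j(x))\ge0$. By symmetry,
$$0\le u_j(x)'u_k(\tilde x)\le1\qquad\text{for all } j\ne k.$$
In particular, each of these inner products is at least its own square.

Let $x$ and $\tilde x$ be independent, each conditioned to be good. Put $\bar u=\sum_jEu_j$ and $\Sigma_j=Eu_ju_j'$. Each $\Sigma_j$ is nonnegative definite with trace 1. Therefore
$$|\bar u|^2\ge\sum_{j\ne k}E\{u_j(x)'u_k(\tilde x)\}^2=\operatorname{tr}\Big\{\Big(\sum_j\Sigma_j\Big)^2\Big\}-\sum_j\operatorname{tr}(\Sigma_j^2)\ge\frac{J^2}d-J=2d\ge4 .$$
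Take $v=-\bar u/|\bar u|$.

Now let $x$ be good, and let $g$ be a subgradient at $\theta$ of the $\|\cdot\|$ distance to $K_j(x)$. Then $|g|\le1+\delta_0$. The subgradient inequality at $z_j(x)$ gives $g'u_j\ge1-\delta_0$. Hence
$$|g-u_j|^2\le4\delta_0+\delta_0^2\le1/(4J^2).$$
So for good $x$ the derivative in question is at most $\sum_jv'u_j+1/2$. For any $x$ it is at most $2J$. Its expectation is therefore at most
$$-(1-\pi)(2-\tfrac12)+2J\pi\le-1 .\qquad∎$$

## REFERENCES

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

Bose, A. (1996). Bahadur representation of M estimates based on U functionals. Tech. Report 96-2, Dept. of Statistics, Purdue University. Published as: Bahadur representation of $M_m$ estimates, *Ann. Statist.* **26** (1998), 771–777.

Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. *Proc. Amer. Math. Soc.* **124**, 2539–2547.

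Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30**, 1737–1759.

Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion). *Ann. Statist.* **33**, 977–1035.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20**, 1803–1827.

Dürre, A. and Paindaveine, D. (2022). Affine-equivariant inference for multivariate location under $L_p$ loss functions. *Ann. Statist.* **50**, 2616–2640.

Godichon-Baggioni, A. and Sallé, G. (2026). Recursive estimation of the Oja median and related simplex medians. arXiv:2611.32604.

Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17**, 1631–1661.

Hettmansperger, T. P. and Randles, R. H. (2002). A practical affine equivariant multivariate median. *Biometrika* **89**, 851–860.

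John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience, New York.

Liu, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18**, 405–414.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19**, 229–248.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4**, 51–67.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* **21**, 2308–2335.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514–1533.

Niinimaa, A., Oja, H. and Tableman, M. (1990). The finite-sample breakdown point of the Oja bivariate median and of the corresponding half-samples version. *Statist. Probab. Lett.* **10**, 325–328.

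Oja, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1**, 327–332.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, 283–297. Reidel, Dordrecht.

Rousseeuw, P. J. (1994). Unconventional features of positive-breakdown estimators. *Statist. Probab. Lett.* **19**, 417–431.

Rousseeuw, P. J. and Ruts, I. (1999). The depth function of a population distribution. *Metrika* **49**, 213–244.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proc. International Congress of Mathematicians*, Vancouver, 1974, **2**, 523–531.
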